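# A Statistical Theory of Data-store Updates for Retrieval-Augmented Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval-augmented model is trained on one snapshot of its data-store and is then expected to follow later edits without retraining. We determine when this expectation is justified. Consider $N$ independent facts, a corpus of any size whose documents mention up to $b$ facts each, and a model that retains $S$ nats about the facts and makes $T$ adaptive retrievals. For every training procedure, we prove that the risk on a newly edited fact exceeds the risk on the snapshot by
$$O\Big(\sqrt{\epsilon\, S\, b\,(T+\log(1/\epsilon))/N}\Big),$$
where $\epsilon$ bounds both risks. We give a matching lower bound. In particular, a model that is perfect on its snapshot can fail on about $SbT$ edits, its memory times its context, and up to a logarithm on no more. Under continued drift, a model can break down after $N/(bS)$ edits. We show that screening edits against a fixed set of test questions extends the single-edit guarantee to all time.

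## 1 Introduction

A central argument for retrieval-augmented models (RAMs) is that their knowledge can be changed by changing the data-store. Replacing the index does change the answers of a trained model (Lewis et al., 2020; Izacard et al., 2023). Yet models also repeat memorized answers that their retrieved evidence contradicts (Longpre et al., 2021). Training does not obviously favor either behavior, because a model that reads a fact and a model that remembers it have the same loss on the snapshot.

Basu, Rawat and Zaheer (2024) developed a statistical framework for a jointly trained retriever and predictor. Their excess risk bounds concern new questions about the *same* data-store, with a single round of retrieval. They leave updatable data-stores and multi-step retrieval open. Updates pose a different statistical problem: the object that changes is the corpus, and the learner has seen only one corpus. When does accuracy on that corpus imply accuracy after an edit? How does the answer depend on the sizes of the model, the corpus and the retrieved context? Can a frozen model remain useful after every fact has changed?

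One might guess that a model with $S$ bits can be stale on only $S$ facts. This is false. Suppose the model stores the parity of a group of binary facts. It can answer a question about one of them by retrieving the others and completing the parity. It is then perfect on the snapshot, and repeats the old answer whenever the queried fact is edited. One bit has made the whole group stale. Since every retrieval scores the entire corpus, it is not clear that this effect has any useful limit.

We find the limit and show that it does not depend on the number of documents. Our main contributions are as follows.

- We bound the change in risk caused by an edit, for arbitrary retrievers, predictors and training procedures (Sec. 3.1). For $T\ge2$ the bound is sharp up to a universal constant in all parameters (Sec. 3.2).
- We derive an excess risk bound on edited facts for end-to-end training with multi-step retrieval (Sec. 3.3).
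- We show that continued drift can break a model quickly, and that a regression test on edits prevents this indefinitely (Sec. 3.4).

The main tool is an entropy inequality for adaptive searches. It extends the advice–query trade-off of Yao (1990) from reading individual coordinates to searching over all of them (Sec. 3.5).

## 2 Problem setup

Logarithms are natural unless marked otherwise, and $O(\cdot)$ hides universal constants.

**Facts and documents.** A *world* $w=(w_1,\dots,w_N)$ lists the values of $N$ facts, each in a finite alphabet of any size. Fix a product law $\mu=\mu_1\otimes\dots\otimes\mu_N$. An *edit* of fact $f$ replaces its value by an independent draw from $\mu_f$, producing the world $w^{(f)}$.

The data-store $\mathcal I(w)$ has any finite number of slots. Slot $j$ holds a document $z_j(w)$ or is empty, and its content is an arbitrary function of a fixed set $B_j$ of at most $b$ facts. One fixed null document is always present. A fact may occur in many documents, so one edit may rewrite, insert or delete many of them. Knowledge that never changes is absorbed into the maps $z_j$.

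**Questions.** Each fact $f$ has a distribution over *templates*. A template produces a question and answer $(x(w),y(w))$ from a fixed set of at most $m\le bT$ facts, called its *scope*. A random question uses a uniformly random $f$.

**Retriever and predictor models.** A RAM is a pair $\omega=(\theta,\xi)$. At step $i=1,\dots,T$ it assigns a score $r_\theta(x,z^1,\dots,z^{i-1},z)$ to every $z\in\mathcal I(w)$. It selects $z^i$ either greedily, breaking ties by slot, or by sampling from the softmax of the scores. Top-$K$ retrieval counts as $K$ steps. The model then incurs a loss
$$\ell\big(h_\xi(x,z^1,\dots,z^T),y\big)\in[0,1].$$
The functions $r_\theta$ and $h_\xi$ are unrestricted. Let $L_f(\omega,w)$ be the expected loss on questions about $f$ in world $w$.

**Training and memory.** Training produces a model $\hat\omega$ from a snapshot $W$. It may use the whole corpus and any number of labels. We say that $\hat\omega$ has *memory at most* $S$, where $S\ge1$, if
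$$\mathbb E\,\mathrm{KL}\big(P_{W\mid\hat\omega}\,\|\,\mu\big)\le S. \tag{1}$$
For $W\sim\mu$ the left side is the mutual information $I(W;\hat\omega)$, which is at most $\log|\Omega|$ if $\hat\omega$ lies in a finite class $\Omega$. Parameters that are independent of the facts cost nothing. For any other law of $W$, the left side equals $I(W;\hat\omega)+\mathrm{KL}(P_W\|\mu)$.

**Snapshot risk and edit risk.** Define
$$R_f=\mathbb E\,L_f(\hat\omega,W),\qquad R_f^{\rm ed}=\mathbb E\,L_f(\hat\omega,W^{(f)}),$$
and let $R$ and $R^{\rm ed}$ be their averages over $f$. The edit risk tests the frozen model on the very fact that was changed.

## 3 Edits and excess risk

The relevant measure of context at risk level $\epsilon$ is
$$C_\epsilon=b\big(T+\log(1/\epsilon)\big).$$
All proofs are in the appendices.

### 3.1 Risk after an edit

**Theorem 3.1 (Generalization to edits).** *Suppose $\hat\omega$ has memory at most $S$, and $\max(R,R^{\rm ed})\le\epsilon$ for some $\epsilon\in(0,1]$. Then*
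$$|R^{\rm ed}-R|\le111\sqrt{\frac{\epsilon\,S\,C_\epsilon}{N}}.$$
*The same holds for averages over any fixed subset of facts, with $N$ replaced by the size of that subset.*

Taking $\epsilon=1$ gives a gap of $O(\sqrt{SbT/N})$. Thus, when $SbT\ll N$, an accurate model must follow most edits, even though it has never seen one. The dependence on $\epsilon$ gives a stronger conclusion when some facts matter more than others.

**Corollary 3.2 (Number of stale facts).** *There is an integer*
$$M=O\Big(Sb\big(T+\log_+\tfrac{N}{Sb}\big)\Big)$$
*such that, for any fixed weights $\nu_1\ge\dots\ge\nu_N\ge0$,*
$$\sum_f\nu_fR_f^{\rm ed}\le2\sum_f\nu_fR_f+\sum_{f\le M}\nu_f. \tag{2}$$
*Moreover, let $W\sim\mu$ and $S\ge\log(|\Omega|/\delta)$. With probability at least $1-\delta$, inequality (2) holds simultaneously for all $\omega\in\Omega$, with both risks computed conditionally on $W$.*

Hence a model that is perfect on the snapshot has weighted edit risk at most the weight of the $M$ most popular facts.

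### 3.2 Lower bounds

**Theorem 3.3 (Sharpness).** *The following hold with uniform binary facts.*

*(a) Let $T\ge2$ and $bT/N\le\epsilon\le1/2$. There are a task with $m=1$, a class containing a model that is correct in every world, and a training rule with memory at most $S$, such that $R^{\rm ed}\le\epsilon$ and*
$$R^{\rm ed}-R\ge\frac18\min\bigg\{\epsilon,\sqrt{\frac{\epsilon\,S\,C_\epsilon}{N}}\bigg\}.$$
*If $\epsilon N\le SC_\epsilon/4$, then also $R=0$, so the rule minimizes the training loss for every sample size.*

*(b) Let $GbT\le N$ for a positive integer $G$. There are $3^G$ models and $3^G$ tasks with $m=bT$, each task solved exactly by one of the models, with the following property. Every learner given the snapshot data-store and all snapshot labels has $R^{\rm ed}\ge GbT/(6N)$ on some task.*

Part (a) identifies the worst-case gap over training procedures, including the logarithm. The logarithm comes from the ability of one search to certify that *no* document of some kind exists. Part (b) shows that, when questions can use the whole context, no choice of learning algorithm removes the product of model size and context size.

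### 3.3 Final excess risk bound

Let $\hat R_n(\omega)$ be the loss averaged over the retrievals and over $n$ independent labeled questions from the snapshot. With a normalized bounded log-loss, this is the $T$-step version of the objective of Basu et al. (2024). A model fixed independently of $W\sim\mu$ has equal snapshot and edit risks. Denote their common value by $R(\omega)$.

**Theorem 3.4 (Excess risk on edited facts).** *Let $W\sim\mu$, and let $\hat\omega$ minimize $\hat R_n$ over a class with $\log|\Omega|\le S$. Then*
$$R^{\rm ed}\le\underbrace{\min_{\omega\in\Omega}R(\omega)}_{\text{approximation}}+\underbrace{\sqrt{\frac{S}{2n}}}_{\text{new questions}}+\underbrace{111\sqrt{\frac{SbT}{N}}}_{\text{new facts}}.$$

As an illustration, take the multi-layer perceptrons of Basu et al. (2024) with input dimension $d$ and weights stored in fixed precision. The retriever has width $O(d)$ and depth $L_{\rm ret}$, and the predictor has width $O(|\mathcal Y|d)$ and depth $L_{\rm pred}$, where $\mathcal Y$ is the label set. Then $S=O\big(d^2(L_{\rm ret}+|\mathcal Y|^2L_{\rm pred})\big)$. The last term dominates the second once $n\ge N/(bT)$. For the purpose of following edits, the corpus therefore acts as a sample of size $N/(bT)$.

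### 3.4 Continued drift

Now let $W_0=W$, and obtain $W_t$ from $W_{t-1}$ by editing a uniformly random fact. Let $R_t$ be the risk of the frozen model on a random question in $W_t$.

**Proposition 3.5 (Unattended drift).** *With memory at most $S$,*
$$R_t\le R+16\,t\,b(S+2T)/N.$$
*Conversely, if $Sb\le N$, there is a model with $T=2$, memory at most $S$ and $R=0$ for which $R_t\ge\frac12\big(1-e^{-tb\lfloor S\rfloor/N}\big)$.*

So a model can follow almost every single edit and still fail after a small fraction of the facts have changed. To prevent this, we introduce a *guard*, which either applies or discards each edit when it arrives. The data-store is then $\mathcal I(\tilde W_t)$ for a stored world $\tilde W_t$, with $\tilde W_0=W$. Let $\tilde R_t$ be the risk when the model uses this data-store but the questions and answers come from the true world $W_t$. Errors caused by discarded edits are thus charged to the guard.

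After training, draw $k$ independent *tests*. A test consists of a random template, fixed retrieval randomness (see Lemma A.2), and a uniform threshold in $[0,1]$. It *fails* in a world if its loss there exceeds the threshold. For the $0/1$ loss, this just means that the answer is wrong. We consider two guards, both of which evaluate the tests in the stored world.

- The *trace guard* applies an edit only if no test changes its question, its correct answer or its retrieved documents. Its labels never have to be replaced.
- The *outcome guard* applies an edit only if the set of failing tests is unchanged. It must relabel a test when an edit touches the test's scope.

**Theorem 3.6 (Accuracy for all time).** *Suppose $\hat\omega$ has memory at most $S$, and every fact lies in the scope of a random question with probability at most $m/N$. For suitable $k$, independent of $t$, the following hold for every $t\ge0$.*

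*(a) The trace guard achieves $\tilde R_t\le2R+O\big(\sqrt{mSbT/N}\big)$.*

*(b) The outcome guard achieves $\tilde R_t\le2R+O\big(mSb(T+\log N)/N\big)$.*

*Conversely, if $SbT\le N$, there is an instance with $m=1$, memory at most $S$ and $R=0$ on which every guard has $\sup_t\tilde R_t\ge\lfloor S\rfloor bT/(34N)$.*

For single-fact questions, unlimited drift therefore costs the same as one edit, up to a logarithm.

### 3.5 Connections with prediction from advice

In Yao's box problem, a player has $S$ bits of advice about $N$ random bits and must guess one of them after reading $T$ others. Constant advantage requires $ST=\Omega(N)$ (Yao, 1990; see also Coretti et al., 2018). Meir and Wigderson (2019) and Smal and Talebanfard (2018) prove entropy versions for decision trees and certificates. The parity example of Sec. 1 is the standard tight example in that literature. These results bound the number of coordinates read, whereas one retrieval can depend on all $N$ facts.

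The closest result that permits such global access is due to Viola (2018). Under entropy deficiency $S$, he shows that circuits of size $g$ and depth $d$ predict at most $O(2^dS\log^{d+1}g)/\gamma^5$ bits with advantage $\gamma$. Translating retrieval directly into circuits gives a bound polynomial in $T$, $b$ and $\log|\mathcal I|$. For searches, Proposition B.2 gives the optimal $O(SbT/\gamma^2)$. It also adapts to the number of nonzero terms, which is what yields the sharp dependence on $\epsilon$.

## 4 Discussion and related work

**Theory of retrieval augmentation.** Basu et al. (2023, 2024) bound the risk of retrieval-based models without subsequent edits. Houliston et al. (2025) prove that storing facts in weights requires parameters proportional to their number, and construct a small transformer that queries any database. They also observe experimentally that trained models begin to generalize to new databases once the number of facts is large enough. Theorem 3.1 proves a statement of this kind for single edits, for every training procedure and with content-based retrieval.

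**Knowledge conflicts and admission filters.** Longpre et al. (2021) find that reliance on memorized answers grows with model size, and Mallen et al. (2023) find that memorization concentrates on popular facts. Corollary 3.2 is consistent with both findings. Filters based on stored queries are studied for vector databases by Pathak (2026). Our guards are Metropolis filters. They play a role similar to presampling and fixed-set lemmas (Unruh, 2007; Grinberg et al., 2018), which neutralize advice for decision trees by freezing a few coordinates.

**Proof techniques.** Measuring a learner by information follows Xu and Raginsky (2017), and Lemma A.3 uses the supersample device of Steinke and Zakynthinou (2020). Lemma A.5 is a pathwise form of Håstad's (1986) switching lemma, proved by Razborov's (1995) encoding. Lemma A.7 uses the random ordering of Paturi, Pudlák and Zane (1999), as do Smal and Talebanfard (2018). Sharing probes across many functions comes from multi-switching lemmas (Impagliazzo et al., 2012; Håstad, 2014). Our additional step is to choose the shared computations at random, in proportion to their contribution to the variance.

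## 5 Conclusion

One snapshot guarantees that a RAM follows edits when the number of facts is large compared with the model's memory times its context, and in the worst case only then. A regression test extends the guarantee to unlimited drift. Our results concern random edits under a product law, and the lower bounds do not say which models gradient descent finds. Adversarial edits remain open, as does the rate of Theorem 3.6(b) without relabeling.

## A Preliminaries

We use the chain rule and data processing for relative entropy, together with the Donsker–Varadhan inequality
$$\mathbb E_Pe^X\le1\quad\Longrightarrow\quad\mathbb E_QX\le\mathrm{KL}(Q\|P). \tag{3}$$
Let a random bit string $\sigma$ and side information $\Gamma$ have joint law $Q$. The *deficiency* of $\sigma$ is
$$\mathrm{def}(\sigma\mid\Gamma)=\mathbb E\,\mathrm{KL}(Q_{\sigma\mid\Gamma}\,\|\,\text{uniform}).$$
By the chain rule, it is at most $\mathrm{KL}(Q\|P)$ for any law $P$ under which $\sigma$ is uniform given $\Gamma$.

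**Definition A.1 (Search program).** A *term* prescribes the values of at most $b$ coordinates. A *search* is an ordered list of terms that includes the empty term. It returns the first term satisfied by the input. A *$(b,K)$-program* makes $K$ searches, each chosen from the earlier results, and outputs a function of all the results.

Fixing a coordinate turns a $(b,K)$-program into one that does not mention it: delete the contradicted terms and shorten the others.

**Lemma A.2 (Retrieval as search).** *Fix a model and a test. The indicator that the test fails is computed from the world by a $(b,2T)$-program. Its mean over tests about fact $f$ is $L_f(\omega,w)$.*

*Proof.* Softmax sampling is equivalent to maximizing the scores after adding independent standard Gumbel variables. We take these variables, one per step and slot, as the retrieval randomness.

A search that lists all assignments to $b$ coordinates reads those coordinates. So $T$ searches reveal the scope of the template, and hence $(x,y)$. For each retrieval, list every pair consisting of a slot $j$ and an assignment to $B_j$ that makes the slot nonempty. Order the pairs by decreasing score of the resulting document, including the Gumbel variable if the step samples, and break ties by slot. The first satisfied term identifies the retrieved document. Finally, averaging over the uniform threshold turns the failure indicator into the loss. ∎

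**Lemma A.3 (Reduction to bits).** *Suppose $\mathbb E\,\mathrm{KL}(P_{W\mid\Gamma_0}\|\mu)\le S$. There are $\sigma\in\{0,1\}^N$ and $\Gamma$, containing $\Gamma_0$, with $\mathrm{def}(\sigma\mid\Gamma)\le S$ and the following properties. Every $(b,K)$-program in $W$ determined by $\Gamma_0$ becomes a $(b,K)$-program in $\sigma$ determined by $\Gamma$. Editing fact $f$ becomes flipping $\sigma_f$.*

*Proof.* Independently draw $W'\sim\mu$ and a uniform $\sigma$. Set $w_f^{\sigma_f}=W_f$, $w_f^{1-\sigma_f}=W'_f$ and $\Gamma=(\Gamma_0,w^0,w^1)$. If $W$ had law $\mu$ independently of $\Gamma_0$, then $\sigma$ would be uniform given $\Gamma$. Data processing gives the deficiency bound. Replace each term on a set $B$ by the assignments to $\sigma_B$ that satisfy it. ∎

**Definition A.4 (Lazy run).** Let $U$ contain each coordinate independently with probability $p=1/(16b)$. Initially the coordinates of $\sigma$ outside $U$ are *known*. Perform each search by scanning its terms in order. Skip a term if a known coordinate contradicts it. Otherwise *probe* all its unknown coordinates, which become known, and return the term if it is satisfied. If it is not, continue the scan. Let $H\subseteq U$ be the set probed during the whole run.

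The lazy run returns the same results as the program.

**Lemma A.5 (Switching).** *For a fixed $(b,K)$-program and a uniform $\sigma$ independent of $U$, we have $\mathbb Ee^{|H|}\le2^K$.*

*Proof.* Let $\tau_1,\tau_2,\dots$ be the terms at which something is probed, and let $H_1,H_2,\dots$ be the disjoint sets probed there. Define $\sigma'$ to agree with $\tau_i$ on $H_i$ and with $\sigma$ outside $H$. Record the $i$-th probe as a letter in $\{0,1,*\}^b\setminus\{*\}^b$, which shows the values of $\sigma$ on $H_i$ at their positions in $\tau_i$. Group the letters into $K$ possibly empty words, one per search.

We claim that $\sigma'$, $U\setminus H$ and the words determine $(\sigma,U)$. The decoder follows the run. It holds a string that equals $\sigma$ on the coordinates known so far and $\sigma'$ elsewhere, so it starts with $\sigma'$. It evaluates the current search on this string. Every term before the one that the run next probes or returns is contradicted by known coordinates. There are two cases.

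- If the current word has an unread letter, the evaluation returns the next $\tau_i$. The letter gives $H_i$ and the values of $\sigma$ there. The decoder restores these values and repeats.
- Otherwise, the evaluation returns the true result of the search, and the decoder moves to the next search.

At the end the decoder has $\sigma$ and $H$, which proves the claim.

The probability of $(\sigma,U)$ is $(p/(1-p))^{|H|}$ times that of $(\sigma',U\setminus H)$. Give each non-star entry of a letter the weight $\zeta=ep/(1-p)\le e/(15b)$, and multiply weights. By the claim, $\mathbb Ee^{|H|}$ is at most the total weight of all $K$-tuples of words. The letters have total weight
$$(1+2\zeta)^b-1\le e^{2e/15}-1<\tfrac12.$$
Hence the words have total weight at most $2$. ∎

Let $\mathrm{sens}(\Phi)$ denote the number of coordinates whose flip changes $\Phi(\sigma)$.

**Lemma A.6 (Sensitivity).** *Let $\Gamma$ determine $K$ and a $(b,K)$-program computing $\Phi$. Then*
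$$\mathbb E\,\mathrm{sens}(\Phi)\le16b\big(\mathrm{def}(\sigma\mid\Gamma)+\mathbb EK\big).$$

*Proof.* Draw $U$ independently. Every sensitive coordinate in $U$ must be probed, so $p\,\mathbb E\,\mathrm{sens}(\Phi)\le\mathbb E|H|$. Conditionally on $\Gamma$, apply (3) and Lemma A.5 to $|H|-K$, and then average. ∎

**Lemma A.7 (Decision trees).** *Let $\Delta_f(\sigma)=(-1)^{\sigma_f}u_f(\sigma)$. Suppose $u_f$ is computed by a decision tree that never reads $\sigma_f$ and reads at most $d_f(\sigma)$ coordinates on input $\sigma$. For uniform $\sigma$ and every real $\lambda$,*
$$\mathbb E\exp\Big(\lambda\sum_f\Delta_f-\frac{\lambda^2}{2}\sum_f(1+d_f)\Delta_f^2\Big)\le1.$$

*Proof.* We may take $d_f$ to be the exact number of distinct coordinates read. Fix an ordering of the coordinates. Put $a_f=(1+d_f)u_f$ if all coordinates read by tree $f$ precede $f$, and $a_f=0$ otherwise. Then $a_f$ is a function of the coordinates preceding $f$. Revealing $\sigma$ in order and using $\cosh x\le e^{x^2/2}$ gives
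$$\mathbb E\exp\sum_f\big(\lambda a_f(-1)^{\sigma_f}-\lambda^2a_f^2/2\big)\le1.$$
For fixed $\sigma$ and a uniformly random ordering, the coordinates read by tree $f$ all precede $f$ with probability $1/(1+d_f)$. So $a_f$ has mean $u_f$, and $a_f^2$ has mean $(1+d_f)u_f^2$. Apply Jensen's inequality over the ordering. ∎

## B Derivations of main results

### B.1 Pilot runs

Side information can make every lazy run long at the same time. We therefore run a few *pilot* programs first and let the others reuse their probes.

Let $\Gamma$ determine $(b,K)$-programs numbered $1,\dots,k$. Draw $U$ independently of $(\sigma,\Gamma)$, and let $J\subseteq[k]$ be any random set. Let $Q$ be the joint law of $(\Gamma,\sigma,U,J)$. Let $P$ be a reference law under which these four variables are independent, $\sigma$ is uniform, and $\Gamma$ and $U$ keep their laws. Put $\kappa=\mathrm{KL}(Q\|P)$.

Run the programs in $J$ lazily, in increasing order, keeping probed coordinates known. Let $H$ be the set probed. For every $i\in[k]$, let $d_i$ be the number of new coordinates that program $i$ would probe if it were run directly after the members of $J$ smaller than $i$. Then
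$$|H|=\sum_{i\in J}d_i.$$
Call the coordinates in $U\setminus H$ *free*. Let $\Gamma'$ consist of $\Gamma,U,J,H$ and the values of all coordinates that are not free.

**Lemma B.1.**

*(i) $\mathbb E_Q|H|\le\kappa+K\,\mathbb E_Q|J|$.*

*(ii) Under $P$, the free coordinates are uniform given $\Gamma'$.*

*(iii) As a function of the free coordinates, program $i$ has a decision tree determined by $\Gamma'$. This tree reads at most $d_i$ coordinates, and none if $i\in J$.*

*Proof.* The pilots together form a $(b,K|J|)$-program. Lemma A.5 gives $\mathbb E_Pe^{|H|-K|J|}\le1$, and (3) gives (i). Given $\Gamma,U,J$ and the coordinates outside $U$, the pilot run is a decision tree, and $\Gamma'$ specifies one of its leaves. This gives (ii). For (iii), use the run that defines $d_i$, answering probes in $H$ from $\Gamma'$. ∎

### B.2 Upper bounds for a single edit

**Proposition B.2 (Entropy inequality for searches).** *Let $\mathrm{def}(\sigma\mid\Gamma)\le S$ and $K\ge1$. For $f\in[N]$, let $\Delta_f=(-1)^{\sigma_f}u_f$, where $u_f\in[-1,1]$ is computed by a $(b,K)$-program that is determined by $\Gamma$ and does not mention $\sigma_f$. If $0<V\le N$ and $\mathbb E\sum_f|\Delta_f|\le V$, then*
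$$\Big|\mathbb E\sum_f\Delta_f\Big|\le32\sqrt{bSV\Lambda},\qquad\Lambda=K+2+\log(N/V).$$

*Proof.* If $V<bS$, the trivial bound $V$ suffices. So assume $V\ge bS$, and put
$$v=V/N,\qquad\eta=S/(V\Lambda)\le1/3.$$

*Choice of pilots.* Use the programs for $u_1,\dots,u_N$. Under $Q$, given $(\sigma,\Gamma,U)$, include each $f$ in $J$ independently with probability $\eta\Delta_f^2$. Under $P$, include it independently with probability $\eta v$. The divergence between these two Bernoulli laws is at most
$$\eta\Delta_f^2\log\frac1v+\log\frac1{1-\eta v}\le\eta\Delta_f^2\log\frac1v+2\eta v.$$
Since $\mathbb E\sum_f\Delta_f^2\le V$, we get $\kappa\le S+\eta V(2+\log(1/v))$ and $\mathbb E_Q|J|\le\eta V$. Lemma B.1(i) and the identity $\eta V\Lambda=S$ now give
$$\kappa\le2S,\qquad\mathbb E_Q|H|\le2S. \tag{4}$$
All remaining expectations are under $Q$.

*Remaining depth.* Given $(\sigma,\Gamma,U)$, the number $d_f$ depends only on $J\cap[f-1]$. Hence
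$$\eta\,\mathbb E\sum_f\Delta_f^2d_f=\mathbb E\sum_{f\in J}d_f=\mathbb E|H|\le2S. \tag{5}$$

Suppose $f$ is free. Then every term containing $f$ that the pilots scanned was skipped, and the program for $u_f$ contains no such term. So removing $f$ from $U$ changes none of these runs and leaves $d_f$ unchanged. As $U$ is independent of $(\sigma,\Gamma,J)$,
$$\mathbb E\big[\Delta_f^2d_f\mathbf 1\{f\text{ free}\}\big]\le\frac p{1-p}\,\mathbb E\big[\Delta_f^2d_f\mathbf 1\{f\notin U\}\big].$$
Together with (5), $\Lambda\ge3$ and $p\le1/16$, this gives
$$B:=\mathbb E\sum_{f\text{ free}}(1+d_f)\Delta_f^2\le pV+\frac{2p}{1-p}V\Lambda\le\frac52\,pV\Lambda.$$

*Concentration.* By Lemma B.1(ii) and (iii), Lemma A.7 applies to the free coordinates under $P$, conditionally on $\Gamma'$. Inequality (3) then gives
$$\lambda\,\mathbb E\sum_{f\text{ free}}\Delta_f\le\kappa+\lambda^2B/2$$
for every real $\lambda$. Therefore
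$$\Big|\mathbb E\sum_{f\text{ free}}\Delta_f\Big|\le\sqrt{2\kappa B}\le\sqrt{10pSV\Lambda}.$$
By (4), the coordinates in $H$ contribute at most $2S$. Since $\mathbb E\sum_{f\in U}\Delta_f=p\,\mathbb E\sum_f\Delta_f$, we conclude that
$$\Big|\mathbb E\sum_f\Delta_f\Big|\le32bS+\sqrt{160\,bSV\Lambda}\le32\sqrt{bSV\Lambda}.$$
The last step uses $V\ge bS$ and $\Lambda\ge3$. ∎

**Proof of Theorem 3.1.** Draw one independent test about each fact $f$, with failure indicator $g_f$. Apply Lemma A.3 with $\Gamma_0$ consisting of the model and the tests. Put
$$\Delta_f=g_f(\sigma\text{ with }f\text{ flipped})-g_f(\sigma)=(-1)^{\sigma_f}\big(g_f|_{\sigma_f=1}-g_f|_{\sigma_f=0}\big).$$
Then $\mathbb E\Delta_f=R_f^{\rm ed}-R_f$ and $\mathbb E|\Delta_f|\le\min(1,R_f^{\rm ed}+R_f)$. By Lemma A.2, the difference in parentheses is computed by a $(b,4T)$-program that does not mention $\sigma_f$.

Apply Proposition B.2 with $V=\min(1,2\epsilon)N$. Here $b\Lambda\le6C_\epsilon$, and $32\sqrt{12}<111$. For a subset of facts, first move the other coordinates of $\sigma$ into $\Gamma$. By the chain rule, this does not increase the deficiency. ∎

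**Proof of Corollary 3.2.** Let $M=\lceil222^2Sb(T+\log_+\frac N{Sb})\rceil$. Fix $j$, and put $u=\sum_{f\le j}R_f^{\rm ed}$ and $u_0=\sum_{f\le j}R_f$. If $u>\max(2u_0,Sb)$, Theorem 3.1 with $\epsilon=u/j$ gives
$$u/2\le111\sqrt{uSb\,(T+\log(j/u))},$$
so $u\le M$. Thus $u-2u_0\le\min(j,M)$ in every case. Multiply by $\nu_j-\nu_{j+1}$, with $\nu_{N+1}=0$, and sum over $j$ to obtain (2).

Now suppose a fixed $\omega$ violated the conditional inequality on a set of worlds of probability at least $e^{-S}$. Conditioning $W$ on that set would satisfy (1) and contradict (2). A union bound over $\Omega$ finishes the proof. ∎

**Proof of Theorem 3.4.** Given $W$, Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_{\omega\in\Omega}\Big(\frac1N\sum_fL_f(\omega,W)-\hat R_n(\omega)\Big)\le\sqrt{\frac S{2n}}.$$
Also, $\mathbb E\hat R_n(\hat\omega)\le\min_\omega R(\omega)$. These two inequalities bound $R$. Apply Theorem 3.1 with $\epsilon=1$. ∎

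### B.3 Lower bounds for a single edit

**Proof of Theorem 3.3.** The question about $f$ is the index $f$, and in part (a) its answer is $w_f$. Form $G$ disjoint groups, each made of $q$ blocks of $b$ facts. Each block has one document, which lists its name and its bits. Facts outside the groups have their own documents and are always answered correctly.

Each group has a *signature* $\phi(w)$, of one of two kinds.

- *Parity.* Here $q=T$, and $\phi$ is the parity of the whole group. Put $\rho=1/2$.
- *Pattern.* Here $\phi$ is the vector of the $q$ block parities. Put $\rho=2^{-q}$.

In both cases $\phi(W)$ is uniform on $1/\rho$ values, and every flip within the group changes it. The model stores a symbol $s$ for each group and answers
$$w_f\oplus\mathbf 1\{\phi(w)=s\}.$$
In the parity case it retrieves all $T$ blocks. In the pattern case two retrievals suffice. The first fetches the block of $f$. The second ranks the group's blocks whose parity disagrees with $s$ above the null document, and all other documents below it. The model with $s=\bot$ in every group, where $\bot$ matches no signature, always answers $w_f$.

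(a) Let $q=\max(T,\lceil\log_2(1/\epsilon)\rceil)$, so that $bq\ge C_\epsilon/2$. If $q=T$, use parity with $G=\lfloor2\epsilon N/(bT)\rfloor$. Otherwise use patterns with $G=\lfloor N/(bq)\rfloor$. The assumptions on $\epsilon$ ensure that $G\ge1$, that $Gbq\le N$, and that
$$\epsilon':=\rho Gbq/N\in[\epsilon/4,\epsilon].$$

Put $\beta=\min\{1,\sqrt{S/(2G\rho)}\}$. Independently for each group, training sets $s=\phi(W)$ with probability $(1-\beta)\rho$, and otherwise picks one of the other signature values uniformly. Then $s$ is uniform. Bounding relative entropy by $\chi^2$-divergence,
$$I(W;\hat\omega)\le G\,\mathrm{KL}\big(\mathrm{Ber}((1-\beta)\rho)\,\|\,\mathrm{Ber}(\rho)\big)\le\frac{G\beta^2\rho}{1-\rho}\le S.$$

A fact in a group has snapshot risk $(1-\beta)\rho$. An edit flips it with probability $1/2$, and after a flip its risk is $\rho\big(1+\frac{\beta\rho}{1-\rho}\big)\in[\rho,(1+\beta)\rho]$. Hence $R^{\rm ed}\le\epsilon'$ and
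$$R^{\rm ed}-R\ge\frac{\beta\epsilon'}2=\frac12\min\bigg\{\epsilon',\sqrt{\frac{\epsilon'Sbq}{2N}}\bigg\}\ge\frac18\min\bigg\{\epsilon,\sqrt{\frac{\epsilon SC_\epsilon}N}\bigg\}.$$
Finally, $2G\rho\le4\epsilon N/C_\epsilon$. So $\epsilon N\le SC_\epsilon/4$ implies $\beta=1$ and $R=0$.

(b) Use $G$ parity groups. Let the *true* answers be those of a model whose symbols are independent and uniform on $\{0,1,\bot\}$. For each group, with probability $2/3$ the snapshot labels show only that $s\ne\phi(W)$. The two remaining values are then equally likely, and they give opposite answers after a flip. So every learner errs on each edited group fact with probability at least $\frac23\cdot\frac12\cdot\frac12=\frac16$. Some task attains the resulting average. ∎

### B.4 Continued drift

**Proof of Proposition 3.5.** A random edit preserves $\mu$. By data processing, $(W_t,\hat\omega)$ satisfies (1) for every $t$. Lemmas A.2, A.3 and A.6 show that the next edit changes the outcome of an independent test with probability at most $16b(S+2T)/N$. Summing over time gives the upper bound.

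For the converse, store the snapshot parities of $\lfloor S\rfloor$ disjoint blocks of $b$ facts. Use one retrieval to read the queried fact and one to search for a block whose parity has changed. Answer incorrectly exactly when such a block is found. By time $t$, some watched fact has been edited with probability at least $1-e^{-tb\lfloor S\rfloor/N}$. Given this, a mismatch exists with probability at least $1/2$. ∎

For the outcome guard we need a sensitivity bound in which only failing tests have a linear cost.

**Lemma B.3 (Sensitivity of many tests).** *Let $\mathrm{def}(\sigma\mid\Gamma)\le S$ with $S\ge1$. Let $\Gamma$ determine $(b,K)$-programs for bits $g_1,\dots,g_k$, and put $Z=\sum_ig_i(\sigma)$ and $\Lambda=K+\lceil\log(k+1)\rceil$. Then*
$$\mathbb E\,\mathrm{sens}(g_1,\dots,g_k)=O\big(b\Lambda(S+\mathbb EZ)\big).$$

*Proof.* Choose the pilots in increasing order, putting $i$ in $J$ exactly when $d_i>2\Lambda$. Then $|H|\ge2\Lambda|J|$. Under $P$, include each index independently with probability $1/(k+1)$, so that
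$$\kappa\le S+1+\log(k+1)\,\mathbb E|J|.$$
Lemma B.1(i) gives
$$\mathbb E|H|\le2S+\Lambda\,\mathbb E|J|\le2S+\tfrac12\mathbb E|H|.$$
Thus $\mathbb E|H|\le4S$ and $\kappa\le4S$.

Cut the trees of Lemma B.1(iii) at depth $2\Lambda$, labeling the new leaves $*$. The actual input reaches no such leaf. Consider the following $(2\Lambda,Z+1)$-program on the free coordinates, which is determined by $(\Gamma',Z)$. Each search lists the paths to leaves labeled $1$ or $*$ in trees not yet returned, followed by the empty term. On the actual input it returns the $Z$ leaves labeled $1$ and then the empty term. Any input with the same results has the same vector $(g_1,\dots,g_k)$.

By Lemma B.1(ii), the free coordinates have deficiency at most $\kappa$ given $\Gamma'$. Conditioning further on $Z$ adds at most the entropy of $Z$. This entropy is at most $\mathbb EZ+1$, by comparison with the law $2^{-z-1}$. Lemma A.6 therefore bounds the expected number of sensitive free coordinates by $32\Lambda(\kappa+2\mathbb EZ+2)$. Add $\mathbb E|H|$ to account for the rest of $U$, and divide by $p$. ∎

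**Proof of Theorem 3.6.** Let $\Gamma_0$ consist of the model and the tests. Let $\Phi$ be the function of the world that the guard preserves. For both guards, $\Phi$ determines the failure indicators $g_1,\dots,g_k$.

*Memory does not grow.* Fix $\Gamma_0$ and a fact $f$. Consider the map that exchanges the stored and proposed values of $f$ if this preserves $\Phi$, and otherwise does nothing. It is an involution that preserves $\mu\otimes\mu_f$. Hence a guarded edit preserves $\mu$, and data processing gives
$$\mathbb E\,\mathrm{KL}\big(P_{\tilde W_t\mid\Gamma_0}\,\|\,\mu\big)\le S\qquad\text{for all }t. \tag{6}$$

*Risk in the stored world.* Put $\bar L=\frac1N\sum_fL_f(\hat\omega,\tilde W_t)$ and $Z=\sum_ig_i(\tilde W_t)$. Consider the reference law under which $\tilde W_t\sim\mu$ independently of $\Gamma_0$. Under this law, $Z$ is $\mathrm{Binomial}(k,\bar L)$ given $(\hat\omega,\tilde W_t)$, so
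$$\mathbb E\exp\big((1-1/e)k\bar L-Z\big)\le1.$$
Under the actual law $Z$ never changes, so $\mathbb EZ=kR$. Inequalities (3) and (6) give $\mathbb E\bar L\le1.6(R+S/k)$.

*Discarded edits.* The worlds $W_t$ and $\tilde W_t$ differ at $f$ only if the latest edit of $f$ was discarded. Suppose each edit is discarded with probability at most $D/N$. Then the expected number of differing facts is at most
$$\sum_{s\le t}\frac DN\Big(1-\frac1N\Big)^{t-s}\le D.$$
A question whose scope avoids these facts is the same in both worlds. Therefore
$$\tilde R_t\le1.6(R+S/k)+mD/N. \tag{7}$$
By (6) and Lemma A.3, any bound on $\mathbb E\,\mathrm{sens}(\Phi)$ at deficiency $S$ is a valid choice of $D$.

(a) The traces are computed by a $(b,2kT)$-program, so Lemma A.6 gives $D=16b(S+2kT)$. We may assume $\gamma:=mSbT/N\le1$. Taking $k=\lceil S/\sqrt\gamma\rceil$ in (7) gives $\tilde R_t\le1.6R+82\sqrt\gamma$.

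(b) For $k\le N$, Lemma B.3 gives $D=O\big(b(T+\log N)(S+kR)\big)$. Take
$$k=\Big\lfloor\frac{c_0N}{mb(T+\log N)}\Big\rfloor,$$
with the universal constant $c_0\le1$ small enough that the $kR$ term contributes at most $0.4R$ to (7). This proves the claim if $k\ge1$. If $k=0$, the claimed bound is trivial.

*Lower bound.* Use the parity model of Appendix B.3 with $\beta=1$ and $G=\lfloor S\rfloor$ groups of size $n_0=bT$. Its memory is $G\log2\le S$. Within a group, its answer about $f$ does not depend on the stored value of $f$, and it flips whenever another stored fact of the group flips.

Fix a group. Let $X_t$ count its wrongly answered facts, and put $Y_t=\min(X_t,n_0-X_t)$. Suppose edit $t+1$ hits a fact $f$ of the group. Let $A$ and $A'$ indicate an error on $f$ before and after the edit. Whatever the guard does, $A'$ is a fair coin. The number of other errors changes from $x=X_t-A$ to either $x$ or $n_0-1-x$.

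Both $Y_t$ and $Y_{t+1}$ exceed $\min(x,n_0-1-x)$ by $0$ or $1$, so $Y_{t+1}-Y_t\ge-1$. If $X_t,X_{t+1}\le n_0/4$, then $x\le n_0-1-x$, and so $Y_{t+1}-Y_t=X_{t+1}-X_t\ge A'-A$. In either case,
$$Y_{t+1}-Y_t\ge A'-A-8(X_t+X_{t+1})/n_0.$$
Edits outside the group change neither $X_t$ nor $Y_t$. Writing $r_t=\mathbb EX_t/n_0$ and taking expectations, we get
$$\mathbb E[Y_{t+1}-Y_t]\ge\frac{n_0}N\Big(\frac12-17r_t\Big)-8(r_{t+1}-r_t).$$
Since $Y_t$ and $r_t$ are bounded, summing over $t$ shows that the time average of $r_t$ has lower limit at least $1/34$. Summing over the groups gives $\sup_t\tilde R_t\ge Gn_0/(34N)$. ∎
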